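# Minimax estimation of the path law of a Lévy process from low- to high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract**

From observations of a real Lévy process at distance $\Delta\le1$ up to time $T$ we estimate the law of its whole path on $[0,1]$, in the Wasserstein distance for the supremum norm. We assume a bounded moment of order above two, a jump activity index below two, and a characteristic function of modulus at least $e^{-M|u|^\alpha}$, $0<\alpha\le2$. The minimax risk is then of exact order $T^{-1/2}+U^{-1}\log(e+U)$ with $U=(\Delta^{-1}\log T)^{1/\alpha}$, uniformly in $T$ and $\Delta$. A single minimum-distance estimator attains it for all $\alpha$. The main tool is a smoothing inequality on path space, valid for any two real random walks with integrable steps.

## 1 Introduction

A Lévy model is usually fitted in order to say something about future paths: their maximum, their largest drawdown, or the value of a path-dependent claim. The object to be learnt from the data is then the law of the process on path space.

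Nonparametric theory has concentrated on the Lévy-Khinchine characteristics. Rates of convergence and Donsker theorems are available for high-frequency data [9, 6, 21] and for low-frequency data [19, 20]. Kappus and Reiß [15] treat all observation distances $\Delta\le 1$ with one estimator; see also [5] for compound Poisson processes. The loss in [15] tests the jump measure against smooth functions and is motivated by weak convergence of the fitted law. It does not quantify the error on path space. The empirical law of $T$ path segments is of little help either, since even for a continuously observed Brownian motion it converges only at rate $(\log T)^{-1/2}$ [3, 13].

Here we determine the minimax risk for the path law itself, in the Wasserstein distance for the supremum norm. Consider processes with a bounded moment of order above two, a jump activity index below two and $|\mathbb Ee^{iuX_1}|\ge e^{-M|u|^\alpha}$. A Brownian component is allowed when $\alpha=2$. We show that the minimax risk is of order

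$$\frac1{\sqrt T}+\frac{\log(e+U)}{U},\qquad U=\Big(\frac{\log T}{\Delta}\Big)^{1/\alpha},$$

for all $T\ge3$ and $\Delta\le1$, with no logarithmic gap.

A rough calculation shows the difficulty. The data resolve jump sizes up to $1/U$, and about $U^\alpha$ jumps per unit of time may exceed that size. If the true and the fitted process are coupled jump by jump, the errors add up to $U^{\alpha/2-1}$, which does not even tend to zero for $\alpha=2$. The general couplings of two Lévy processes in [12] work jump by jump. The Komlós-Major-Tusnády (KMT) construction [16, 22] avoids the accumulation of errors, but compares with a Gaussian process. The same holds for the coupling in [10] and for the treatment of small jumps in [18].

We therefore prove a path-space analogue of Esseen's smoothing inequality [8]. Two random walks with $N$ integrable steps can be coupled with an expected uniform error of order $\varepsilon\sqrt{\log N}$, plus $N$ times the Wasserstein distance between their step laws after Gaussian smoothing at scale $\varepsilon$. Neither walk needs to be close to a Gaussian one.

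Section 2 describes the model and the estimator. Section 3 contains the smoothing inequality, the upper and lower risk bounds, and a discussion. The proofs are collected in Section 4.

## 2 Statistical model and minimum-distance estimator

We observe $X_\Delta,X_{2\Delta},\dots,X_{n\Delta}$, where $\Delta\in(0,1]$ and $T=n\Delta\ge3$. All Lévy processes in this paper are real-valued and integrable. Thus $\varphi_t(u):=\mathbb Ee^{iuX_t}=e^{t\Psi(u)}$ with

$$\Psi(u)=ibu-\frac{\sigma^2u^2}2+\int(e^{iux}-1-iux)\,\nu(dx).$$

We write $\Psi_X$ when the process has to be specified, and put

$$\omega(x):=x^2\wedge|x|,\qquad a(X):=\sigma^2+\int\omega\,d\nu .$$

Note that $\omega(x+y)\le2\omega(x)+2\omega(y)$.

For random elements of $\mathbb R$, of $\mathbb R^N$ or of the Skorokhod space $D[0,1]$, or for their laws, let

$$W(X,Y):=\inf\mathbb E\|X-Y\|_\infty ,$$

where the infimum runs over all couplings. Lévy processes are always restricted to $[0,1]$ in this notation. For laws $P,Q$ on the line with distribution functions $F_P,F_Q$ we have $W(P,Q)=\|F_P-F_Q\|_1$. An estimator is a data-dependent law on $D[0,1]$, and its loss is its $W$-distance from the law of $X$.

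As in [19, 15], we fit an infinitely divisible law to the empirical law $\hat P_n$ of the $n$ increments, and as in [15] the metric depends on $\Delta$. Our metric strengthens the Wasserstein distance, whose use for minimum-distance estimation is studied in [1]. With $g=F_P-F_Q$, set

$$d_\Delta(P,Q):=\|g\|_1+\int_0^\infty r^{-5/4}\,\big\|g(\cdot+r\sqrt\Delta)-g\big\|_1\,dr. \tag{2.1}$$

This is finite for laws with finite means. The estimator is the law of a Lévy process $\hat X$ such that

$$d_\Delta\big(\hat P_n,\mathcal L(\hat X_\Delta)\big)\le\inf_Yd_\Delta\big(\hat P_n,\mathcal L(Y_\Delta)\big)+\Delta T^{-1/2}, \tag{2.2}$$

where $Y$ ranges over all integrable Lévy processes. Since $d_\Delta$ is separable, $\hat X$ can be selected measurably from a countable family. The definition involves no bandwidth and no information on the class of $X$.

## 3 Rate optimality on path space

### 3.1 A smoothing inequality for paths

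Let $\gamma_t$ be the centred normal density with variance $t$. On the line one has the elementary bound $W(P,Q)\le2\varepsilon+W(P*\gamma_{\varepsilon^2},Q*\gamma_{\varepsilon^2})$; see [11] for this smoothed distance. Applied to each of $N$ steps, it gives a smoothing error of order $N\varepsilon$. The following theorem reduces this to $\varepsilon\sqrt{\log N}$.

**3.1 Theorem.** *Let $S=(S_k)_{k\le N}$ and $S'=(S'_k)_{k\le N}$ be real random walks whose step laws $P$ and $Q$ have finite means. For $\varepsilon>0$ put $\Omega:=1\wedge\int\omega(x/\varepsilon)\,(P+Q)(dx)$. Then, with a universal constant $C$,*

$$W(S,S')\le C\Big(\varepsilon\sqrt{\log(e+N\Omega)}+N\,W(P*\gamma_{\varepsilon^2},Q*\gamma_{\varepsilon^2})\Big).$$

For a finite complex measure $\mu$ let $\mathcal F\mu(u)=\int e^{iux}\mu(dx)$, and let $\|\mathcal F\mu\|_{\mathcal F}$ be the total variation norm of $\mu$. In continuous time the theorem takes the following form.

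**3.2 Corollary.** *Let $X,Y$ be integrable Lévy processes and $\Gamma(u):=(\Psi_Y(u)-\Psi_X(u))/(iu)$. For $0<\varepsilon\le1$, with a universal constant $C$,*

$$W(X,Y)\le C\Big(\varepsilon\sqrt{\log\big(e+\varepsilon^{-2}(a(X)+a(Y))\big)}+\big\|e^{-\varepsilon^2u^2/2}\,\Gamma\big\|_{\mathcal F}\Big).$$

The square root of the logarithm cannot be replaced by a function of smaller order; see the end of Section 4.3.

### 3.2 Risk bounds

Fix $M>0$ and $\kappa\in(0,1)$. We impose the moment condition

$$|b|+\sigma^2+\int\big(|x|^{2-\kappa}+|x|^{2+\kappa}\big)\,\nu(dx)\le M \tag{3.1}$$

and consider the two types of decay studied in [15].

a) For $\alpha\in(0,2]$, the class $\mathcal A(\alpha)$ consists of the processes with (3.1) and
$$|\varphi_1(u)|\ge e^{-M|u|^\alpha},\qquad u\in\mathbb R.$$
Every process with (3.1) lies in $\mathcal A(2)$. If $\alpha<2$, we take $\kappa<2-\alpha$. The restriction that (3.1) puts on small jumps then follows from the decay condition, up to the value of $M$, by [15, Lemma 4.1]. Examples are jump diffusions ($\alpha=2$), tempered stable processes, and normal inverse Gaussian processes ($\alpha=1$).

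b) For $\beta\ge0$, the class $\mathcal B(\beta)$ consists of the processes with (3.1) and
$$|\varphi_1(u)|\ge e^{-M}(1+|u|)^{-\beta},\qquad u\in\mathbb R.$$
Examples are Gamma and variance gamma processes, and compound Poisson processes ($\beta=0$).

Put

$$\rho(U):=\frac{\log(e+U)}U,\qquad U_{\Delta,T}:=\Big(\frac{\log T}\Delta\Big)^{1/\alpha}.$$

**3.3 Theorem.** *Let $\hat X$ be defined by (2.2), with $T\ge3$ and $\Delta\le1$.*

*a) With a constant $C=C(\alpha,\kappa,M)$,*
$$\sup_{X\in\mathcal A(\alpha)}\mathbb E\,W(\hat X,X)\le C\big(T^{-1/2}+\rho(U_{\Delta,T})\big).$$

*b) There is a universal $c_0>0$ such that, whenever $\beta\Delta\le c_0$,*
$$\sup_{X\in\mathcal B(\beta)}\mathbb E\,W(\hat X,X)\le C(\beta,\kappa,M)\,T^{-1/2}.$$

Neither bound can be improved, even by estimators that are not laws of Lévy processes.

**3.4 Theorem** (Minimax lower bounds)**.** *There is $c>0$, depending only on the class, such that for all $T\ge3$ and $\Delta\le1$*

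$$\inf_{\tilde X}\sup_{X\in\mathcal A(\alpha)}\mathbb E\,W(\tilde X,X)\ge c\big(T^{-1/2}+\rho(U_{\Delta,T})\big),\qquad \inf_{\tilde X}\sup_{X\in\mathcal B(\beta)}\mathbb E\,W(\tilde X,X)\ge c\,T^{-1/2}.$$

*The infima extend over all estimators based on $X_\Delta,\dots,X_{n\Delta}$.*

### 3.3 Discussion

For fixed $\Delta$ the rate over $\mathcal A(\alpha)$ is $(\log T)^{-1/\alpha}\log\log T$. For $\Delta=T^{-p}$ with $0<p<\alpha/2$ it is $\Delta^{1/\alpha}(\log T)^{1-1/\alpha}$. The whole path law is estimable at the parametric rate if and only if

$$\Delta=O\big(T^{-\alpha/2}(\log T)^{1-\alpha}\big).$$

For test functions of smoothness one, the rate of [15] for the characteristics is $T^{-1/2}\vee U_{\Delta,T}^{-1}$. Passing to all Lipschitz functionals of the path thus costs exactly a factor $\log U_{\Delta,T}$ in the second term.

The upper bound carries over to the distributions of all such functionals simultaneously. It bounds, for instance, the $L^1(dx)$-error of the plug-in estimator of the first passage probabilities $\mathbb P(\sup_{t\le1}X_t>x)$. The lower bound concerns the path law as a whole, and a particular functional may be easier to estimate.

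Theorem 3.1 is also a strong approximation result with an arbitrary target. For an integer $p\ge1$ let $\zeta_p(P,Q)=\sup\{|\int f\,d(P-Q)|:\|f^{(p)}\|_\infty\le1\}$ be Zolotarev's metric. Then $W(P*\gamma_{\varepsilon^2},Q*\gamma_{\varepsilon^2})\le C_p\varepsilon^{1-p}\zeta_p(P,Q)$, and optimising in $\varepsilon$ gives

$$W(S,S')\le C_p\big(N\zeta_p(P,Q)\big)^{1/p}\big(\log(e+N)\big)^{(p-1)/(2p)} .$$

We do not determine the best constant $c_0$, nor the rate over $\mathcal B(\beta)$ when $\beta\Delta$ is large. We also do not address the numerical solution of (2.2).

## 4 Proofs

The letters $C,c$ denote positive constants that may change from line to line. They are universal in Section 4.1 and may depend on the class afterwards.

Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and let $\chi_V=\chi(\cdot/V)$. The norm $\|\cdot\|_{\mathcal F}$ is submultiplicative and invariant under dilations. The Cauchy-Schwarz inequality and Plancherel's identity give

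$$\|f\|_{\mathcal F}\le C(\|f\|_2+\|f'\|_2). \tag{4.1}$$

After rescaling to $t=1$, this implies

$$\big\|(1-\chi_V)e^{-tu^2/2}\big\|_{\mathcal F}\le Ce^{-tV^2/4},\qquad t,V>0, \tag{4.2}$$

the case $tV^2\le1$ being trivial.

### 4.1 Proof of Theorem 3.1 and Corollary 3.2

We first write the steps of the two walks as an almost common part plus conditionally centred fluctuations. Then we replace the fluctuations by a Brownian motion that is independent of the common part.

The first step rests on a known principle: a function with little low-frequency content must change sign often [17, 7]. The quantitative form that we need is proved below. By a *two-point law* we mean a centred law carried by at most two points.

**4.1 Lemma.** *Let $P,Q$ have finite means, let $\Omega=1\wedge\int\omega\,d(P+Q)$, and let $D>0$ satisfy $D\ge W(P*\gamma_1,Q*\gamma_1)$. There are a number $1\le\Lambda\le C\log(e+\Omega/D)$, a random label, functions $Z,Z'$ of the label, and random variables $\xi,\xi'$ with the following properties.*

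*We have $Z+\xi\sim P$ and $Z'+\xi'\sim Q$. Given the label, $\xi$ and $\xi'$ have two-point laws, with variances $s,s'$ and diameters $r,r'$. With $v=\mathbb Es$, $v'=\mathbb Es'$ and $h=\Lambda^{-1/2}$,*

*(i) $\mathbb E|Z-Z'|\le CD$,*

*(ii) $\mathbb E[se^{r/(Ch)}]\le2v$ and $\mathbb E[s'e^{r'/(Ch)}]\le2v'$,*

*(iii) $|\sqrt v-\sqrt{v'}|\le C\sqrt D$ and $v+v'\le Ce^{2\Lambda}D$.*

*Proof.* Put $g=F_P-F_Q$, $G(z)=\int_{-\infty}^zg$, $\bar G=G*\gamma_1$ and $H=G-\bar G$. Then $\|\bar G'\|_1\le D$. Moreover $H=g*k_0$, where $k_0=1_{[0,\infty)}-1_{[0,\infty)}*\gamma_1$ is odd with $\|k_0\|_1\le1$. Hence $\int H=0$ and $\|H*\gamma_1\|_1\le D$.

Let $x(\theta),y(\theta)$, $0<\theta<1$, be the quantile functions of $P,Q$, and let $l=|x-y|$. Define

$$A:=\|H\|_1+\int_0^1\omega(l(\theta))\,d\theta+eD,\qquad\Lambda:=\log(A/D).$$

Each of the first two terms of $A$ is at most $\|g\|_1\le D+2$. They are also at most $D+C\int\omega\,d(P+Q)$. For the second term this follows from $\omega(l)\le2\omega(x)+2\omega(y)$. For the first, write

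$$H=\int\Big(\int_0^ak_0(\cdot-t)\,dt\Big)(Q-P)(da),$$

and use that $\|k_0(\cdot-t)-k_0\|_1\le C(1\wedge|t|)$ and that the means of $P$ and $Q$ differ by at most $D$. Thus $A\le C(\Omega+D)$, which is the bound on $\Lambda$.

*Step 1: long intervals of constant sign carry little mass.* For $t\le1$, split the frequencies with $\chi_V$, where $V^2=\Lambda/8$. By (4.1) and (4.2),

$$\|H*\gamma_t\|_1\le D\|\chi_Ve^{u^2/2}\|_{\mathcal F}+CAe^{-t\Lambda/32}\le CDe^{\Lambda/2}+CAe^{-t\Lambda/32}\le CAe^{-t\Lambda/32}.$$

For $t\ge1$ the left side is at most $D$. Since $g=H'+\bar G'$, we also have $\|g*\gamma_t\|_1\le Ct^{-1/2}\|H*\gamma_{t/2}\|_1+D$.

For an integer $j\ge1$ let $t=jh^2$ and $k_j=\gamma_t1_{[-jh,jh]}$. Then $\int k_j\ge1/2$. The function $\gamma_t-k_j$ has $L^1$-norm at most $Ce^{-j/2}$ and total variation at most $Ch^{-1}e^{-j/2}$. It follows that

$$\|H*k_j\|_1\le C(Ae^{-j/64}+D),\qquad\|g*k_j\|_1\le C(h^{-1}Ae^{-j/64}+D). \tag{4.3}$$

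Let $O_j(f)$ be the set of $z$ such that $f$ does not change sign on $[z-2jh,z+2jh]$, up to a null set. On the $jh$-neighbourhood of $O_j(f)$ we have $|f|*k_j=|f*k_j|$. Integrating over this neighbourhood gives

$$\int_{O_j(f)}|f|\le2\|f*k_j\|_1. \tag{4.4}$$

If $f$ has constant sign on an interval longer than $8jh$, then at least half of that interval lies in $O_j(f)$.

Consider the regions

$$\mathcal R_+=\{(z,\theta):x(\theta)\le z<y(\theta)\}=\{(z,\theta):F_Q(z)<\theta\le F_P(z)\}$$

and $\mathcal R_-$, defined with $P$ and $Q$ exchanged. Lebesgue measure on $\mathcal R_\pm$ has $z$-marginal $g_\pm(z)dz$. On the union of the two regions it has $\theta$-marginal $l(\theta)d\theta$. The function $g$ has constant sign between $x(\theta)$ and $y(\theta)$. So (4.3) and (4.4) yield

$$\int l\,1\{l>8jh\}\,d\theta\le2\int_{O_j(g)}|g|\le C(h^{-1}Ae^{-j/64}+D). \tag{4.5}$$

*Step 2: pairing $\mathcal R_+$ with $\mathcal R_-$.* The area formula for the Lipschitz function $G$ reads

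$$\int\sum_{z:\,G(z)=w}f(z)\,dw=\int f|g|\,dz,\qquad f\ge0 .$$

Hence for almost every level $w$ the set $G^{-1}(w)$ is finite, and $G'=g\ne0$ at its points. Likewise $n_w:=\#\bar G^{-1}(w)$ satisfies $\int n_w\,dw\le D$.

The functions $G$ and $\bar G$ have the same limits at $\pm\infty$. So for almost every $w$ the set

$$\{z:\ w\text{ lies strictly between }G(z)\text{ and }\bar G(z)\}$$

has finitely many components, which are bounded open intervals with endpoints in $G^{-1}(w)\cup\bar G^{-1}(w)$. Let $\mathfrak m$ be the measure on intervals obtained by counting these components and integrating over $w$. On each component $I$ the function $H$ has a constant sign $\operatorname{sgn}I$. By Fubini's theorem, (4.3) and (4.4),

$$\int|I|\,d\mathfrak m=\|H\|_1,\qquad\int|I|\operatorname{sgn}I\,d\mathfrak m=0,\qquad\int_{|I|>8jh}|I|\,d\mathfrak m\le C(Ae^{-j/64}+D). \tag{4.6}$$

Call a component regular if neither endpoint lies in $\bar G^{-1}(w)$. A regular component has one endpoint $z$ with $g(z)>0$ and one endpoint $z'$ with $g(z')<0$, and $z'-z=|I|\operatorname{sgn}I$. Every point of $G^{-1}(w)\setminus\bar G^{-1}(w)$ is an endpoint of exactly one component. At most $2n_w$ components are not regular, and at most $3n_w$ points of $G^{-1}(w)$ are not endpoints of a regular component.

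Take the image of $\mathfrak m$, restricted to regular components, under $I\mapsto(z,z')$. Choose $\theta$ and $\theta'$ uniformly from the sections of $\mathcal R_+$ at $z$ and of $\mathcal R_-$ at $z'$. This defines a measure $\pi$ on $\mathcal R_+\times\mathcal R_-$. Its marginals are dominated by Lebesgue measure and miss a total mass of at most $3D$.

Write $x,y,l$ for the values at $\theta$ and $x',y',l'$ for the values at $\theta'$. Let $R$ be the diameter of $\{x,y,x',y'\}$. Then

$$\max(|z-z'|,l,l')\le R\le|z-z'|+l+l'. \tag{4.7}$$

By (4.5) and (4.6),

$$\pi(R>24jh)\le C\big(h^{-1}Ae^{-j/64}+D+D/(jh)\big).$$

Put $j_*=\lceil128\Lambda\rceil$ and $R_*=24j_*h$, so that $1\le R_*\le C\sqrt\Lambda$. Since $D=Ae^{-\Lambda}$, we get $\pi(R>R_*)\le CD$. From now on $\pi$ denotes the restriction to $\{R\le R_*\}$. Its marginals miss a mass of at most $CD$, and

$$\pi(R>24jh)\le Ch^{-1}Ae^{-j/129}\quad\text{for all }j\ge1. \tag{4.8}$$

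The part of $\mathfrak m$ not used by $\pi$ has mass at most $CD$. By (4.6) with $j=j_*$, the integral of $|I|$ over that part is at most $CR_*D$. Therefore

$$\Big|\int(z'-z)\,d\pi\Big|\le CR_*D,\qquad\|H\|_1-CR_*D\le\int|z'-z|\,d\pi\le\|H\|_1. \tag{4.9}$$

*Step 3: the label.* Let $\pi_1,\pi_2$ be the $\theta$- and $\theta'$-marginals of $\pi$. The measure $\lambda=d\theta-l^{-1}(\pi_1+\pi_2)$ on $(0,1)$ is nonnegative, and $\int l\,d\lambda\le CD$. With

$$p=\frac{\delta_x}l+\frac{\delta_{x'}}{l'},\qquad q=\frac{\delta_y}l+\frac{\delta_{y'}}{l'}$$

we have $P=\int\delta_x\,d\lambda+\int p\,d\pi$ and $Q=\int\delta_y\,d\lambda+\int q\,d\pi$. The measures $p$ and $q$ have the same mass and the same first moment.

If $\theta<\theta'$, monotonicity of the quantile functions gives $x<y\le y'<x'$. In this case we call $q$ the inner measure. Splitting each of its atoms between $x$ and $x'$, with the mean preserved, produces $p$. If $\theta>\theta'$, then $y'<x'\le x<y$. Now $p$ is the inner measure, and splitting its atoms between $y'$ and $y$ produces $q$.

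The label is either a point $\theta$ drawn from $\lambda$, or a pair drawn from $\pi$ together with a point drawn from its inner measure. These two measures have total mass one. In the first case set $Z=x$, $Z'=y$ and $\xi=\xi'=0$. In the second case let $Z=Z'$ be the chosen inner point. The displacement in the splitting is $\xi$ if $\theta<\theta'$ and $\xi'$ otherwise, and the other variable is zero. This gives the required laws and (i).

*Step 4: the variances.* The second moments of $p$ and $q$ differ by $\Sigma:=(x'+y')-(x+y)$, and $R\le|\Sigma|\le2R$. Thus $v=\int\Sigma_+\,d\pi$ and $v'=\int\Sigma_-\,d\pi$. Write

$$\Sigma=2(z'-z)+(x'+y'-2z')-(x+y-2z).$$

On $\mathcal R_+\cap\{l\le R_*\}$ the function $x+y-2z$ is bounded by $R_*$ and has Lebesgue integral zero. So its $\pi$-integral has modulus at most $CR_*D$. The same holds on $\mathcal R_-$. With (4.9) we obtain

$$|v-v'|\le CR_*D. \tag{4.10}$$

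Next,

$$\int(l\wedge1+l'\wedge1)\,d\pi\ge\int\omega(l)\,d\theta-CD,\qquad\int(l+l')\,d\pi\le R_*\int\omega(l)\,d\theta .$$

Together with (4.7) and (4.9) this gives

$$\tfrac13(A-CR_*D)\le v+v'\le2R_*A\le Ce^{2\Lambda}D. \tag{4.11}$$

Suppose that $\Lambda$ exceeds a large universal constant. Then $R_*D/A\le C\sqrt\Lambda e^{-\Lambda}$ is small. So (4.10) and (4.11) show that $v+v'+A\le C(v\wedge v')$ and that $|\sqrt v-\sqrt{v'}|\le CR_*D/\sqrt A\le C\sqrt D$. For small $c$, separating $\{R\le24h\}$ and using (4.8) on the rest, we get

$$\mathbb E[se^{cr/h}]+\mathbb E[s'e^{cr'/h}]=\int|\Sigma|e^{cR/h}\,d\pi\le C(v+v'+A)\le C(v\wedge v').$$

For the remaining bounded values of $\Lambda$ we have $r,r'\le R_*\le Ch$, and $|\sqrt v-\sqrt{v'}|\le|v-v'|^{1/2}\le C\sqrt D$.

In both cases (iii) holds, and $\mathbb E[se^{cr/h}]\le Cv$. If $v>0$, Jensen's inequality under the density $s/v$ reduces the last constant to $2$ at the price of a smaller $c$. The same argument applies to $s'$, which proves (ii). □

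For the second step we need some notation. Let $\tau\ge e$ and $L=\log\tau$. Bisect $(0,\tau]$ repeatedly, down to *leaves* of length $m\ge1$, and let $\hat I$ denote the parent of an interval $I$ of this tree. For $t\in(0,\tau]$ let $\mathcal C(t)$ consist of the root and of all $I$ with $t\in\hat I$. For an additive function $Y$ of the intervals put

$$\Xi(Y):=\max_t\Big(\sum_{I\in\mathcal C(t)}\frac{Y(I)^2}{|I|}\Big)^{1/2}.$$

Sums of this kind are familiar from [16].

**4.2 Lemma.** *Let the values of $Y$ on the leaves be independent, with $\mathbb Ee^{\lambda Y(I)}\le e^{\lambda^2a^2m}$ whenever $K|\lambda|\le1$. Then*
$$\big(\mathbb E\,\Xi(Y)^4\big)^{1/4}\le C\big(a\sqrt L+KL/\sqrt m\big).$$

*Proof.* There are at most $\tau$ families $\mathcal C(t)$. Each has at most two members per generation, hence at most $CL$ members. Using $1/2$-nets of Euclidean unit spheres, we bound $\Xi(Y)$ by twice the maximum of $e^{CL}$ linear forms $\sum_{I\in\mathcal C(t)}c_IY(I)|I|^{-1/2}$ with $\sum c_I^2=1$.

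The coefficient of a leaf in such a form is the value of $f=\sum c_I|I|^{-1/2}1_I$ on that leaf. We have $\|f\|_\infty\le C/\sqrt m$. Also $\|f\|_2\le C$, since normalised indicators from generations $j$ and $k$ have inner product at most $2^{-|j-k|/2}$. Chernoff's bound shows that the form exceeds $C(a\sqrt x+Kx/\sqrt m)$ with probability at most $e^{-x}$. A union bound finishes the proof. □

We shall use the following theorem of Sakhanenko [22], stated also in [23, Theorem 1]. Let $\xi_1,\dots,\xi_N$ be independent and centred, with $\mathbb E|\xi_i|^3e^{|\xi_i|/K}\le K\,\mathbb E\xi_i^2$ for some $K>0$. Then they can be coupled with independent centred normal variables $\tilde\xi_i$ of the same variances so that

$$\mathbb E\exp\Big(\frac cK\max_k\Big|\sum_{i\le k}(\xi_i-\tilde\xi_i)\Big|\Big)\le1+\frac1K\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}. \tag{4.12}$$

Sakhanenko's theorems have been applied conditionally before, notably in [2]. In our case the moment condition holds only on average over the labels, and the Brownian motion must be independent of the labels. We therefore apply (4.12) to the bounded summands only. The resulting Brownian motion then absorbs the other summands through Gaussian integration by parts. For another approach to the KMT theorem by integration by parts, see [4].

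**4.3 Proposition.** *Let $\Theta=(\Theta_i)_{i\le N}$ be i.i.d. random two-point laws with variances $s_i$ and diameters $r_i$. Assume $v:=\mathbb Es_1<\infty$ and $\mathbb E[s_1e^{r_1/h}]\le2v$. Given $\Theta$, let $\xi_i\sim\Theta_i$ be independent, and let $B$ be a standard Brownian motion. Write $W_\Theta$ for the distance between conditional laws given $\Theta$. Then*

$$\mathbb E\,W_\Theta\big((\xi_1+\dots+\xi_k)_{k\le N},\,(B_{kv})_{k\le N}\big)\le Ch\log(e+Nv/h^2).$$

*Proof.* By scaling, $h=1$. Put $\tau=Nv$ and $L=\log\tau$. By Doob's inequality we may assume that $\tau$ is large. From $s_1\le r_1^2/4\le e^{r_1-2}$ we get $v^2\le\mathbb Es_1^2\le v$, so $v\le1$.

We place $\xi_i$ at time $t_i=iv$ and regard functions on $(0,\tau]$ as vectors in $\mathbb R^N$ by evaluation at these times. The walk will be changed in several steps. The *cost* of a step is the expectation of the $W_\Theta$-distance between the old and the new process. Adding the same conditionally independent process to both does not increase the cost.

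Let $R_k=2^k$. Index $i$ belongs to class $1$ if $r_i\le2$, and to class $k\ge2$ if $R_k/2<r_i\le R_k$. The numbers $w_k=v^{-1}\mathbb E[s_1;\text{class }k]$ sum to one, and

$$w_1\ge1-2e^{-2}>\tfrac12,\qquad w_k\le2e^{-R_k/2}\quad(k\ge2). \tag{4.13}$$

The classes with $LR_k^6>\tau$ have total variance $\tau\sum w_k\le C$. We drop them at cost $C$.

To each remaining class we attach the dyadic tree with leaves of length $m_k\in[LR_k^6,2LR_k^6)$. Let $I(i)$ be the leaf containing $t_i$ in the tree of the class of $i$. For an interval $I$ define the ramp

$$e_I(t):=|I\cap(0,t]|/|I| .$$

*Step 1: from steps to ramps.* By (4.12) with $K=4$, we replace the variables of class $1$ by conditionally normal variables $\tilde\xi_i$ with variances $s_i\le1$, at cost $CL$. Put $\tilde\xi_i=0$ for the other indices. Next we replace every step function $1_{[t_i,\tau]}$ by $e_{I(i)}$.

For class $1$ the error is at most twice the largest modulus of a partial sum within a leaf. Unconditionally the $\tilde\xi_i$ are i.i.d. and centred with $\mathbb Ee^{\pm\tilde\xi_i}\le e^v$, and a leaf contains at most $2m_1/v$ indices. Doob's inequality and a union bound over the leaves give the cost $CL$.

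For the other classes together, the error at $t$ is at most $E(t)=\sum_{i:r_i>2}|\xi_i|1\{t\in I(i)\}$. The summands are independent, and $\mathbb E[|\xi_i|\mid\Theta]=2s_i/r_i\le s_i$ when $r_i>2$. Hence

$$\log\mathbb Ee^{E(t)/2}\le\sum_{k\ge2}\frac{2m_k}v\,\mathbb E[s_1e^{r_1/2};\text{class }k]\le\frac{CL}v\,\mathbb E[s_1r_1^6e^{r_1/2}]\le CL .$$

Since $E$ is constant on each of the at most $\tau$ leaves of class $1$, the cost is again $CL$.

*Step 2: two estimates for one class.* Fix a class and omit its index from $R,w,m$. Let $S(I)$ be the sum of the $s_i$ over the indices of this class with $t_i\in I$, and let $Y(I)=S(I)-w|I|$. Lemma 4.2 applies to $S-\mathbb ES$ with $a^2=2R^2w$ and $K=R^2$. Moreover $|\mathbb ES(I)-w|I||\le1$. The lemma also applies, with $K=0$, to the increments $B(I)$ of a Brownian motion. Thus

$$\mathbb E\,\Xi(Y)\le C\sqrt L\,(R\sqrt w+1/R),\qquad\mathbb E\,\Xi(B)^4\le CL^2. \tag{4.14}$$

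By Kantorovich duality and mollification, $W_\Theta$ may be computed with smooth functions $F$ on $\mathbb R^N$ that have bounded derivatives and satisfy $\|\nabla F\|_{\ell^1}\le1$. Let $\partial_I$ be the derivative in direction $e_I$. Terms that involve the parent of the root are read as zero. We have $|e_J-e_{\hat J}|\le1$, and this difference vanishes at $t$ unless $J\in\mathcal C(t)$. So for arbitrary coefficients $c_J$,

$$\Big|\sum_Jc_J(\partial_J-\partial_{\hat J})F\Big|\le\max_t\sum_{J\in\mathcal C(t)}|c_J|. \tag{4.15}$$

Write $\mathbb E_\Theta$ for conditional expectation. Let $X=\varsigma B+X'$, where $\varsigma>0$ and $B$ is independent of $(\Theta,X')$. Put $Z_J=B(J)/\sqrt{|J|}$. Telescoping along the tree gives

$$\sum_{I\text{ leaf}}Y(I)\partial_I^2=\sum_JY(J)(\partial_J-\partial_{\hat J})(\partial_J+\partial_{\hat J}).$$

Gaussian integration by parts reads $\mathbb E_\Theta\,\partial_J\Phi(X)=\varsigma^{-1}|J|^{-1/2}\,\mathbb E_\Theta[Z_J\Phi(X)]$. We apply it to the last factor. Then (4.15), the Cauchy-Schwarz inequality and (4.14) yield

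$$\Big|\sum_{I\text{ leaf}}Y(I)\,\mathbb E_\Theta\,\partial_I^2F(X)\Big|\le C\varsigma^{-1}\sqrt L\;\Xi(Y). \tag{4.16}$$

This remains true if $B$ is replaced by its linear interpolation on the leaves, since interpolation leaves the ramps unchanged.

Now let $\varsigma\ge1/2$. Let $\eta_i,y_i$ be random variables bounded by $R$, with $B$ independent of $(\Theta,X',(\eta_i,y_i)_i)$. We claim that, summing over the class,

$$\Big|\sum_is_i\,\mathbb E_\Theta\big[\eta_i\,\partial_{I(i)}^3F(X+y_ie_{I(i)})\big]\Big|\le CRL\Big(w+\frac{\Xi(Y)}{\sqrt m}\Big). \tag{4.17}$$

For a leaf $I$ we have

$$\partial_I^3=\sum_{J\supseteq I}(\partial_J-\partial_{\hat J})(\partial_J^2+\partial_J\partial_{\hat J}+\partial_{\hat J}^2).$$

By the Cameron-Martin formula, $\mathbb E_\Theta\Phi(X+f)=\mathbb E_\Theta[\Phi(X)\mathcal E(f/\varsigma)]$ with $\mathcal E(f)=\exp(\int f'dB-\frac12\int f'^2)$. Take $f=ye_I+a_1e_{J_1}+a_2e_{J_2}$ with $|y|\le R$ and $J_1,J_2\in\{J,\hat J\}$, and differentiate in $a_1,a_2$ at zero. Since $\int e_I'e_J'=1/|J|$ and $R\le\sqrt{|J|}$, we find

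$$\mathbb E_\Theta\,\partial_{J_1}\partial_{J_2}\Phi(X+ye_I)=\mathbb E_\Theta[\Phi(X)\mathcal H],\qquad|\mathcal H|\le C\mathcal M\,\frac{1+Z_J^2+Z_{\hat J}^2}{|J|},$$

where $\mathcal M=\max_{I\text{ leaf}}\exp(2|Z_I|/\sqrt L)$. This identity uses only integration over $B$, so it applies conditionally on $X'$ and the $(\eta_i,y_i)$. By Jensen's inequality, $\mathbb E\mathcal M^2\le(2\tau e^{8L})^{1/L}\le C$.

With $\Phi=(\partial_J-\partial_{\hat J})F$, all derivatives of $F$ are now evaluated at the same point $X$. So (4.15) bounds the left side of (4.17) by

$$CR\,\max_J\frac{S(J)}{|J|}\;\mathbb E\big[\mathcal M\,(L+\Xi(B)^2)\big].$$

The maximum is at most $w+\Xi(Y)/\sqrt m$, and the expectation is at most $CL$. This proves (4.17).

*Step 3: class 1.* For each class let $\tilde B^{(k)}$ be an independent Brownian motion, interpolated linearly on the leaves of that class. Undoing the interpolation costs at most $C\sqrt{m_kL}\le CLR_k^3$.

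After Step 1, class $1$ contributes $\sum_{I\text{ leaf}}\sqrt{S(I)}\,g_Ie_I$ with independent standard normal $g_I$. Put

$$X^\theta=\sqrt\theta\sum_{I\text{ leaf}}\sqrt{S(I)}\,g_Ie_I+\sqrt{(1-\theta)w_1}\,\tilde B^{(1)}.$$

Then $\frac d{d\theta}\mathbb E_\Theta F(X^\theta)=\frac12\sum_{I\text{ leaf}}Y(I)\,\mathbb E_\Theta\,\partial_I^2F(X^\theta)$. We apply (4.16) with $\varsigma^2=(1-\theta)w_1$, integrate over $\theta$ and use (4.14). It follows that class $1$ can be replaced by $\sqrt{w_1}\tilde B^{(1)}$, and then by $\sqrt{w_1}B$, at cost $CL$.

*Step 4: the classes $k\ge2$.* Fix such a class. Let $\epsilon_i$ be independent Bernoulli variables with mean $\theta$, and put

$$X^\theta=\sqrt{w_1}B+\sum_{i\text{ in class }k}\epsilon_i\xi_ie_{I(i)}+\sqrt{(1-\theta)w_k}\,\tilde B^{(k)}.$$

By Taylor's formula there is a variable $\xi_i^\circ$, with values between the two atoms of $\Theta_i$, such that $\mathbb E_\Theta f(\xi_i)-f(0)=\frac{s_i}2\mathbb E_\Theta f''(\xi_i^\circ)$ for all smooth $f$. We take it conditionally independent of everything else. Then $\eta_i=\xi_i^\circ-\epsilon_i\xi_i$ is bounded by $R_k$. With independent uniform variables $u_i$ on $[0,1]$,

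$$\begin{aligned}2\frac d{d\theta}\mathbb E_\Theta F(X^\theta)&=\sum_is_i\,\mathbb E_\Theta\,\partial_{I(i)}^2F(X^\theta+\eta_ie_{I(i)})-\sum_{I\text{ leaf}}w_k|I|\,\mathbb E_\Theta\,\partial_I^2F(X^\theta)\\&=\sum_{I\text{ leaf}}Y(I)\,\mathbb E_\Theta\,\partial_I^2F(X^\theta)+\sum_is_i\,\mathbb E_\Theta\big[\eta_i\,\partial_{I(i)}^3F(X^\theta+u_i\eta_ie_{I(i)})\big].\end{aligned}$$

By (4.16), (4.17) and (4.14), class $k$ can be replaced by $\sqrt{w_k}\tilde B^{(k)}$ at cost $CL(R_k\sqrt{w_k}+1/R_k)$. The summand $\sqrt{w_1}B$ is still present afterwards, so the classes can be treated one after another.

Finally we undo the interpolations, and add an independent Brownian motion with the variance of the dropped classes. The result is a standard Brownian motion. By (4.13) the total cost is at most

$$CL+CL\sum_k\big(R_k^3\sqrt{w_k}+1/R_k\big)\le CL.\qquad□$$

*Proof of Theorem 3.1.* By scaling, $\varepsilon=1$. Apply Lemma 4.1 with $D=W(P*\gamma_1,Q*\gamma_1)+1/N$. Then $ND\ge1$ and $\Lambda\le C\log(e+N\Omega)$. Generate the steps of the two walks from $N$ independent copies of the construction in the lemma.

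Condition on the labels. Proposition 4.3 shows that the distance of $S$ from $(Z_1+\dots+Z_k+\sqrt v\,B_k)_{k\le N}$, with $B$ independent of the labels, is at most

$$C\Lambda^{-1/2}\log(e+Nv\Lambda)\le C(\sqrt\Lambda+ND).$$

Here we used (ii) and (iii). The same holds for $S'$, with $Z'$ and $v'$. If the same $B$ is used in both approximations, their expected uniform distance is at most

$$N\,\mathbb E|Z-Z'|+2\sqrt N\,|\sqrt v-\sqrt{v'}|\le CND .$$

Thus $W(S,S')\le C(\sqrt\Lambda+ND)$, as claimed. □

*Proof of Corollary 3.2.* Let $P_m,Q_m$ be the laws of $X_{1/m},Y_{1/m}$. Let $X^{(m)},Y^{(m)}$ be compound Poisson processes with these jump laws and a common clock of intensity $m$. We have

$$m\,\mathcal F(F_{P_m}-F_{Q_m})=\Gamma\int_0^1e^{(\theta\Psi_Y+(1-\theta)\Psi_X)/m}\,d\theta,$$

and the integral is a characteristic function. Hence

$$m\,W(P_m*\gamma_{\varepsilon^2},Q_m*\gamma_{\varepsilon^2})\le\|e^{-\varepsilon^2u^2/2}\Gamma\|_{\mathcal F}.$$

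Separating the jumps of modulus larger than one gives $\limsup_mm\,\mathbb E\,\omega(X_{1/m}/\varepsilon)\le2\varepsilon^{-2}a(X)$, and likewise for $Y$. Apply Theorem 3.1 conditionally on the clock, and then Jensen's inequality. This yields the asserted bound for $\limsup_mW(X^{(m)},Y^{(m)})$.

The characteristic exponents converge, so $X^{(m)}\Rightarrow X$ and $Y^{(m)}\Rightarrow Y$ in $D[0,1]$ [14, Corollary VII.3.6]. Any sequence of couplings is therefore tight. Since $(x,y)\mapsto\|x-y\|_\infty$ is lower semicontinuous on $D[0,1]^2$, the bound passes to the limit. □

### 4.2 Proof of Theorem 3.3

The only stochastic input is the following bound.

**4.4 Lemma.** *Under (3.1), $\mathbb E\,d_\Delta(\hat P_n,\mathcal L(X_\Delta))\le C\Delta T^{-1/2}$.*

*Proof.* Let $g$ be the difference of the two distribution functions. By the Burkholder-Davis-Gundy and Kunita inequalities, the compensated jump part of $X_\Delta$ has absolute moments of orders $2\pm\kappa$ bounded by $C\Delta$. Its tail is thus at most $C\Delta(x^{\kappa-2}\wedge x^{-\kappa-2})$. Adding the drift and the Brownian part, we get

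$$\mathbb E\|g\|_1\le\frac2{\sqrt n}\int_0^\infty\mathbb P(|X_\Delta|\ge x)^{1/2}\,dx\le C\sqrt{\Delta/n}=C\Delta T^{-1/2}.$$

This also controls the range $r\ge1$ in (2.1).

For $r\le1$ let $p(x)=\mathbb P(x<X_\Delta\le x+r\sqrt\Delta)$. From $\mathbb EX_\Delta^2\le C\Delta$ we get $\int(x^2+\Delta)p(x)\,dx\le Cr\Delta^{3/2}$. By the Cauchy-Schwarz inequality,

$$\mathbb E\|g(\cdot+r\sqrt\Delta)-g\|_1\le\frac1{\sqrt n}\int\sqrt p\le\frac C{\sqrt n}\Big(r\Delta^{3/2}\int\frac{dx}{x^2+\Delta}\Big)^{1/2}\le C\sqrt r\,\Delta T^{-1/2}.$$

This is integrable against $r^{-5/4}$ on $(0,1)$. □

Let $\|f\|_{\mathcal F,V}$ be the infimum of $\|\tilde f\|_{\mathcal F}$ over all $\tilde f$ that agree with $f$ on $[-V,V]$. This is a Banach algebra norm, and it dominates the supremum on $[-V,V]$. Put $q(V):=\sup_{|u|\le V}(-\operatorname{Re}\Psi(u))$.

**4.5 Lemma.** *With a universal constant $C_0$, $\ \|1/\varphi_\Delta\|_{\mathcal F,V}\le e^{C_0\Delta q(V)}$.*

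*Proof.* Taylor's formula for the small jumps gives

$$\Psi(u)=ib_Vu-u^2\mathcal F\varrho(u)+\int_{|x|>1/V}(e^{iux}-1)\,\nu(dx). \tag{4.18}$$

Here $b_V=b-\int_{|x|>1/V}x\,d\nu$, and $\varrho$ is a positive measure of mass $\frac12(\sigma^2+\int_{|x|\le1/V}x^2d\nu)$. Since $\|u\|_{\mathcal F,V}\le CV$,

$$\|\Psi-ib_Vu\|_{\mathcal F,V}\le C\Big(\sigma^2V^2+\int(1\wedge V^2x^2)\,d\nu\Big)\le\frac{C_0}V\int_0^V(-\operatorname{Re}\Psi)\le C_0q(V).$$

Now use the exponential series and $\|e^{-i\Delta b_Vu}\|_{\mathcal F}=1$. □

We set $c_0=1/(8C_0)$. The next lemma is deterministic. It assumes nothing about $Y$ beyond integrability.

**4.6 Lemma.** *Let $X\in\mathcal A(\alpha)$, or let $X\in\mathcal B(\beta)$ with $\beta\Delta\le c_0$. Let $Y$ be an integrable Lévy process with $d_\Delta(\mathcal L(X_\Delta),\mathcal L(Y_\Delta))\le\Delta\delta$. There is $\delta_0\in(0,1/e)$, depending only on the class, such that in the first case*

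$$W(X,Y)\le C\delta+C\rho\Big(\big(\Delta^{-1}\log(1/\delta)\big)^{1/\alpha}\Big)1\{\delta\le\delta_0\},$$

*and in the second case $W(X,Y)\le C\delta$.*

*Proof.* Let $g$ be the distribution function of $X_\Delta$ minus that of $Y_\Delta$. For $k=\lceil1/\Delta\rceil$ we have $\mathbb E|Y_{k\Delta}|\le\mathbb E|X_{k\Delta}|+k\|g\|_1\le C(1+\delta)$. Centring, symmetrisation and Lévy's inequality give $\mathbb E\sup_{t\le k\Delta}|Y_t|\le C\,\mathbb E|Y_{k\Delta}|$. So $W(X,Y)\le C(1+\delta)$, which settles the case $\delta>\delta_0$.

Let now $\delta\le\delta_0$, with $\delta_0$ small, and put $\lambda=\log(1/\delta)$. For $\mathcal B(\beta)$ take $U=\lambda/\delta$. For $\mathcal A(\alpha)$ let $\eta=(2-\alpha)/8$ if $\alpha<2$ and $\eta=1/4$ if $\alpha=2$, and take

$$U=\min\big\{(c_1\lambda/\Delta)^{1/\alpha},\ \lambda/\delta\big\},$$

with $c_1\le1$ so small that $e^{C_0\Delta q(2U)}\le\delta^{-\eta/2}$. In all cases $U$ is large and $e^{C_0\Delta q(2U)}\le C(\lambda/\delta)^{1/8}$. Since $\rho(\lambda/\delta)\le C\delta$, it suffices to prove

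$$W(X,Y)\le C(\delta+\rho(U)). \tag{4.19}$$

We shall apply Corollary 3.2 with $\varepsilon=K\sqrt{\log(e+U)}/U$. The constant $K\ge4$ depends only on $M$ and is fixed below.

*Taking the logarithm.* The kernel $\mathcal F^{-1}\chi_V$ has integral one and is bounded by $CV^{-1/4}|y|^{-5/4}$. Its derivative has integral zero and is bounded by $CV^{3/4}|y|^{-5/4}$. So (2.1) implies

$$\|(1-\chi_V)\mathcal Fg\|_{\mathcal F}\le C(V\sqrt\Delta)^{-1/4}\Delta\delta,\qquad\|u\,\mathcal Fg\|_{\mathcal F,V}\le CV^{3/4}\delta. \tag{4.20}$$

Let $z=iu\,\mathcal Fg/\varphi_\Delta$, where $\varphi_\Delta$ belongs to $X$. Then $1+z=e^{\Delta(\Psi_Y-\Psi_X)}$. By (4.20) and Lemma 4.5,

$$\|z\|_{\mathcal F,2U}\le C\lambda^{7/8}\delta^{1/8}\le\tfrac12 .$$

By continuity, $\Delta(\Psi_Y-\Psi_X)$ is the principal logarithm of $1+z$ on $[-2U,2U]$. On this interval, therefore,

$$\Gamma=\frac{\mu\,\mathcal Fg}\Delta,\qquad\mu=\frac1{\varphi_\Delta}\sum_{j\ge0}\frac{(-z)^j}{j+1},\qquad\|\mu\|_{\mathcal F,V}\le2e^{C_0\Delta q(V)}\quad(V\le2U). \tag{4.21}$$

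*High frequencies.* By (4.21), $\|\Gamma\|_{\mathcal F,1}\le C\delta$. In particular the means of $X_1$ and $Y_1$ differ by $|\Gamma(0)|\le C\delta$. If $\Gamma=\mathcal F\varrho$ on $[-1,1]$, then $\operatorname{Re}(\Psi_Y-\Psi_X)(u)=-u\int\sin(ux)\varrho(dx)$ there. The sine integral is bounded, so

$$\Big|\int_0^1\operatorname{Re}(\Psi_Y-\Psi_X)(u)\,u^{-2}\,du\Big|\le C\delta .$$

The quantity $a(Y)$ is comparable to $\int_0^1(-\operatorname{Re}\Psi_Y)u^{-2}du$, and likewise for $X$. Hence $a(Y)\le C$. Formula (4.18) with $V=1$, applied to both processes, now gives $\|e^{-\varepsilon^2u^2/4}\Gamma\|_{\mathcal F}\le C/\varepsilon$. With (4.2) we obtain

$$\|(1-\chi_U)e^{-\varepsilon^2u^2/2}\Gamma\|_{\mathcal F}\le C\varepsilon^{-1}e^{-\varepsilon^2U^2/8}\le C/U. \tag{4.22}$$

*Low frequencies.* Let $V$ run through those of the numbers $U,U/2,U/4,\dots$ that exceed $\Delta^{-1/2}$. Write $\chi_U$ as the sum of the pieces $\chi_V-\chi_{V/2}$ and of one cut-off at a frequency at most $\Delta^{-1/2}$. By (3.1), $\Delta q(2\Delta^{-1/2})\le C$. So (4.2), (4.20) and (4.21) give

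$$\|\chi_Ue^{-\varepsilon^2u^2/2}\Gamma\|_{\mathcal F}\le C\delta+C\delta\sum_Ve^{C_0\Delta q(2V)}\min\big\{(V\sqrt\Delta)^{-1/4},\,e^{-\varepsilon^2V^2/16}\big\}. \tag{4.23}$$

We show that the right side is at most $C(\delta+1/U)$.

For $\mathcal B(\beta)$ we have $e^{C_0\Delta q(2V)}\le CV^{C_0\beta\Delta}\le C(V\sqrt\Delta)^{1/8}$, because $\Delta^{-\Delta}$ is bounded. The sum in (4.23) is thus bounded.

For $\mathcal A(\alpha)$ with $\alpha<2$, put $U_0=\Delta^{-1/\alpha}\ge\lambda^{-1/\alpha}U$. The terms with $V\le U_0$ have a bounded sum. Since $(U_0\sqrt\Delta)^{-1/4}=U_0^{-\eta}$, the other terms contribute at most

$$C\delta^{1-\eta/2}U_0^{-\eta}\le C\delta^{1-\eta}U^{-\eta}\le C(\delta+1/U).$$

For $\mathcal A(2)$ and $U\le\delta^{-1/2}$, the right side of (4.23) is at most $C\delta^{7/8}\le C/U$. If $U>\delta^{-1/2}$, then $\log(e+U)\ge\lambda/2$, and so $\varepsilon^2\ge K^2\Delta/2$. We choose $K$ with $K^2/32\ge4C_0M+1$. Each term of the sum is then at most $e^{-\Delta V^2}$, and the sum is bounded.

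Finally, the first term in Corollary 3.2 is at most $C\rho(U)$. Together with (4.22) and (4.23) this proves (4.19). □

*Proof of Theorem 3.3.* Put

$$\delta=T^{-1/2}\vee\Delta^{-1}d_\Delta\big(\mathcal L(X_\Delta),\mathcal L(\hat X_\Delta)\big).$$

By (2.2), the triangle inequality and Lemma 4.4, $\mathbb E\delta\le CT^{-1/2}$. Lemma 4.6 gives (b).

For (a), note that $\rho(cU)\le\rho(U)/c$ for $c\le1$. So the second term in Lemma 4.6 is at most $C\rho(U_{\Delta,T})$ if $\delta\le T^{-1/4}$. The complementary event has probability at most $CT^{-1/4}$, and on it the term is at most $C(\log T)^{1/\alpha}\rho(U_{\Delta,T})$. Taking expectations finishes the proof. □

### 4.3 Proof of Theorem 3.4

We use Le Cam's two-point argument. If the laws of the data under $X^+$ and $X^-$ have total variation distance at most $1/2$, then every estimator has maximal risk at least $c\,W(X^+,X^-)$.

*The parametric term.* Take Poisson processes with intensities $M/10$ and $(M/10)(1+cT^{-1/2})$. They lie in both classes. For small $c$ the Kullback-Leibler divergence between their laws on $[0,T]$ is small. Comparing the means at time one gives $W\ge cMT^{-1/2}/10$.

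*The nonparametric term.* Write $U=U_{\Delta,T}$. We may assume that $T$ is large and $U\le T$, since otherwise $\rho(U)\le CT^{-1/2}$. Then $U$ is large as well. Put $h=1/(KU)$ and $m=\lfloor c_1\log(1/h)\rfloor$, with constants $K\ge1$ and $c_1>0$ chosen below.

With $m'=2m+6$, define

$$w(x)=\prod_{j=1}^m\Big(1-\frac{x^2}{j^2}\Big)\cdot\Big(\frac{\sin(x/m')}{x/m'}\Big)^{m'} .$$

The product is bounded by $(m+|x|)^{2m}/m!^2$, and $|\sin y/y|\le2/(1+|y|)$. Hence $|w(x)|\le e^{Cm}(1+|x|)^{-6}$. The Fourier transform of $w$ is supported in $[-1,1]$. Consider the signed measure

$$\mu=\sum_{k\in\mathbb Z}(-1)^kw(k)\,\delta_{(k+m)h}.$$

By Poisson summation, $\mathcal F\mu(u)=0$ for $|u|\le2/h$. The restriction of $\mu$ to $[0,2mh]$ is $\delta_{mh}$. For $c_1$ small enough,

$$\int|x|^p\,d|\mu|\le e^{Cm}h^p\le h^{p-(\alpha\wedge1)/2},\qquad0\le p\le3. \tag{4.24}$$

Let $\psi(v)=v^2$ if $\alpha=2$, and $\psi(v)=\int_{-1}^1(1-\cos vx)|x|^{-1-\alpha}dx$ if $\alpha<2$. Let $Z$ be the Lévy process with exponent $-c_2h^{-\alpha}\psi(hu)$. It has no jumps of modulus larger than $h$. Define $X^\pm$ as the sum of $Z$ and an independent compound Poisson process whose jump measure is the positive, respectively negative, part of $\mu$.

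We have $\psi(v)\le C|v|^\alpha$, and $\kappa<2-\alpha$ if $\alpha<2$. So for a small $c_2$ that does not depend on $h\le1$, the process $Z$ satisfies the conditions of $\mathcal A(\alpha)$ with $M/2$ in place of $M$. By (4.24) and $1-\cos y\le2|y|^\alpha$, both $X^\pm$ lie in $\mathcal A(\alpha)$ for large $T$.

With probability $1-e^{-1}$ the process $X^+$ has a jump of size $mh$ in $[0,1]$. The process $X^-$ has no jumps with size in $(h,2mh]$. On that event the two paths are at uniform distance at least $(m-1)h/2$, whatever the coupling. Thus

$$W(X^+,X^-)\ge c\,h\log(1/h)\ge c\,\rho(U). \tag{4.25}$$

The exponents of $X^\pm$ differ by $\mathcal F\mu=(1-\chi_{1/h})\mathcal F\mu$. So the difference of their characteristic functions at time $\Delta$ equals $\Delta\,\mathcal F\mu\,e^{\Delta\Psi_Z}$ times a characteristic function. With $A=c_2\Delta h^{-\alpha}=c_2K^\alpha\log T$, this gives

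$$\|\varphi^+_\Delta-\varphi^-_\Delta\|_{\mathcal F}\le\Delta\,h^{-1/2}\,\big\|(1-\chi)e^{-A\psi}\big\|_{\mathcal F}.$$

For $|v|\ge1$ we have $\psi(v)\ge c|v|^\alpha$ and $|\psi'(v)|\le C|v|$. By (4.1) the last norm is at most $Ce^{-cA}$, and we choose $K$ so that this is at most $CT^{-2}$. The total variation distance between the laws of the $n$ increments is then at most $CT(KT)^{1/2}T^{-2}$, which tends to zero. In view of (4.25), the theorem follows. □

The same pair shows that Corollary 3.2 is sharp. Here $\Gamma$ vanishes on $[-2/h,2/h]$. For $\varepsilon=4h\sqrt{\log(e+1/h)}$, the argument for (4.22) bounds the second term of the corollary by $Ch$. By (4.25), however, $W(X^+,X^-)\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}$.
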